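\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tb}{\bar\theta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{Multi-agent Bayesian Learning with Slow Disclosure:\\ Complete Learning from Arbitrarily Little Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who follow a public Bayesian belief about a payoff parameter can settle at a strategy profile that reveals nothing further, and so miss the complete information equilibrium. We ask how much additional information the system that broadcasts the belief must supply to prevent this. If the beliefs at which learning can stall form a null set in each face of the simplex, then any positive amount is enough. A sequence of public signals with arbitrarily small \emph{total} Kullback--Leibler divergence makes learning complete with probability 1, without exploration, transfers or misreporting. The signals can be made from one withheld observation; in a Cournot example, one withheld binary digit suffices. We give an explicit schedule for analytic games, a sharp summability threshold for isolated fixed points, and a formula for the information needed when there are two parameters. In Gaussian linear regression, the transversality condition that is known to make learning fail almost surely excludes wrong limits once such signals are added.
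\end{abstract}

\noindent\textbf{\textit{Keywords---}} Bayesian learning, Learning in games, Information disclosure, Incomplete learning

\section{Problem Setup}\label{sec:model}

Our starting point is the model of Wu, Amin and Ozdaglar \cite{WAO}. Finitely many players repeatedly play a game whose payoffs depend on an unknown parameter $s^*$ in a finite set $S$. Strategy profiles lie in a compact convex set $Q$. Playing $q$ produces an outcome $y$, which is the payoff vector or a sufficient statistic for it. Under parameter $s$, the outcome has a density $\phi^s(y|q)$ with respect to a fixed $\sigma$-finite measure, and this density is continuous in $q$.

In step $k$, an information system broadcasts a belief $\theta^k\in\Delta(S)$, the players choose $q^k$, and the outcome $y^k$ is published. The prior $\theta^1$ has full support. We regard $s^*$ as drawn from $\theta^1$, so a statement that holds with probability 1 (w.p.\ 1) holds for each value of $s^*$. We write $[\theta]$ for the support of $\theta$, $e_s$ for the vertex of $\Delta(S)$ at $s$, and $|\cdot|$ for the Euclidean norm. Learning is \emph{complete} if $\theta^k\to e_{s^*}$.

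\medskip\noindent\textbf{Hints.} We add one ingredient. The system holds a single \emph{label} $w$ in a finite set $W$, drawn once with $\Pr(w=j\mid s^*=s)=K(s,j)$. The label may be an outside report or a piece of data that the system has kept back. In step $k$, the system draws $j_k$ uniformly from $W$, tosses a coin $b_k\in\{-1,1\}$ with mean $\eps_k\mathbf 1\{w=j_k\}$, and publishes the \emph{hint} $z^k=(j_k,b_k)$. Given $w$, these draws are independent of everything else, and the label has no effect on the law of $y^k$ given $s^*$ and $q^k$. The deterministic sequence $\eps_k\in[0,1/2]$ is the \emph{schedule}.

The Kullback--Leibler divergence between the laws of $z^k$ under two labels is at most $\eps_k^2$. By convexity, the divergence between the laws of the entire hint sequence under two parameters is at most $\sum_k\eps_k^2$. \emph{We only consider schedules for which this sum is finite.}

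\medskip\noindent\textbf{Belief update.} The broadcast belief is the exact posterior
\[
\theta^k(s)=\Pr(s^*=s\mid\mathcal F_k),
\]
where $\mathcal F_k$ is generated by everything published before step $k$. We write $\E_k$ for expectation given $\mathcal F_k$. With $\eps_k\equiv0$ this is the update of \cite{WAO}.

\medskip\noindent\textbf{Strategy update.} The profile $q^k$ is a measurable function of $\theta^1,\dots,\theta^k$, and this function does not depend on the schedule. The main case is
\begin{equation}\tag{EQ}\label{eq:EQ}
q_i^{k+1}=(1-a_i^k)q_i^k+a_i^k\,g_i(\theta^{k+1}),
\end{equation}
where $g(\theta)$ is a continuous selection of equilibria of the game with belief $\theta$, and $a_i^k\in[0,1]$ are stepsizes. In general we assume:

\smallskip
\textbf{(A1)} \emph{There is a correspondence $\Gamma:\Delta(S)\rightrightarrows Q$ with nonempty values and closed graph such that $\theta^k\to\tb$ implies $\dist(q^k,\Gamma(\tb))\to0$.}
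\smallskip

For \eqref{eq:EQ}, this holds with $\Gamma=\{g\}$ if $\prod_{k\ge m}(1-a_i^k)=0$ for all $i$ and $m$ \cite[Lemma 2]{WAO}. It also covers best response updates in any game where they track the equilibrium set. When $\Gamma$ consists of equilibria, complete learning implies convergence to the set of complete information equilibria.

\begin{definition}
A belief $\theta$ is a \emph{fixed belief} if, for some $q\in\Gamma(\theta)$, all parameters in $[\theta]$ give the same outcome distribution at $q$. The set of fixed beliefs is denoted $Z$.
\end{definition}

The set $Z$ contains the vertices. It is compact, because $\Gamma$ has closed graph and $q\mapsto\phi^s(\cdot|q)$ is continuous in $L^1$ by Scheff\'e's lemma. Its other points are the beliefs at which learning can stall. Our question is how large $\sum_k\eps_k^2$ must be for none of them to be reached.

\section{Our Contributions and Related Literature}

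Wu, Amin and Ozdaglar show that beliefs converge to a fixed belief, which need not be the truth. Their remedy is for players to try non-equilibrium strategies, and they leave aside the incentives that this requires \cite[Sec.\ 5]{WAO}; see also \cite{WAO2}. Their information system passes on each observation as soon as it arrives. We show that the system can solve the problem by itself through the timing of disclosure.

\medskip\noindent\textbf{[Complete learning]} If $Z$ is null in each face of the simplex, then for every $\delta>0$ some schedule with $\sum_k\eps_k^2\le\delta$ makes learning complete w.p.\ 1 (Theorem \ref{thm:null}). No smoothness is needed. The label can be computed from the first outcome, so that no outside information is used (Corollary \ref{cor:withhold}).

Almost all of the information still comes from equilibrium play. A hint of strength $\eps$ carries information of order $\eps^2$, but it moves the belief by order $\eps$. If that move takes the belief off $Z$, play becomes informative again, and one expects a martingale at distance $\eps$ from a fixed point to escape with probability at least of order $\eps$. A budget $\delta$ pays for $\delta/\eps^2$ such attempts.

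\medskip\noindent\textbf{[Explicit schedules]} For any $c>0$ small enough that $\eps_1\le 1/2$, the schedule $\eps_k=c/(\sqrt k\log(k+1))$ works in all analytic games in which each pair of parameters is distinguished by the equilibrium of some belief over that pair (Theorem \ref{thm:analytic}). For isolated fixed beliefs of order $p$, the condition $\sum_k\eps_k^{2-1/p}=\infty$ is sufficient and cannot be weakened (Theorem \ref{thm:sharp}). In the Cournot game of \cite{WAO}, publishing everything fails with positive probability, while holding back one binary digit of the first price and hinting at it succeeds w.p.\ 1 (Example \ref{ex:cournot}).

\medskip\noindent\textbf{[Information needed]} With two parameters, and outcomes that never carry the belief across $Z$, the infimum of the information needed over all adaptive disclosure policies is an explicit integral over $Z$ (Theorem \ref{thm:price}). It vanishes exactly when $Z$ is null. Empty interior is not enough.

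\medskip\noindent\textbf{[Extension]} For a Gaussian prior on a regression line, Kaji, Kandori and Yamamoto \cite{KKY} recently proved that a transversality condition on the decision rule makes learning fail w.p.\ 1. After signals of arbitrarily small total precision are added, the same condition excludes wrong limits (Theorem \ref{thm:map}).

\medskip\noindent\textbf{[Related work]} Convergence to an uninformative belief is studied in \cite{McL,SS,HKZ,LM}. Our proofs do not use that $y$ is a payoff or that $g$ is an equilibrium, so they apply to such models whenever our hypotheses hold.

Most known remedies change actions or payoffs. Harrison, Keskin and Zeevi \cite{HKZ} keep prices away from the uninformative price. Wang \cite{Wang} removes confounded learning with recurring payoff shocks. Peres et al.\ \cite{PRSS} have infinitely many agents reveal their private signals. Brandl, Huang and Jain \cite{BHJ} make social learning efficient with transfers of small total size. Closer to our question, Bikhchandani, Hirshleifer and Welch \cite{BHW} observed that a small public release can break a cascade, Liang and Mu \cite{LMu} use free signals to leave learning traps, and Kremer, Mansour and Perry \cite{KMP} induce exploration by concealing the history. We know of no earlier result in which an arbitrarily small total amount of public information gives complete learning w.p.\ 1.

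Three of our tools are adapted from stochastic analysis. Lemma \ref{lem:convex} follows the convex-function approach to the Aleksandrov--Krylov occupation estimate \cite{Kry}. Lemma \ref{lem:tanaka} is a smoothed form of Tanaka's local time argument. Lemma \ref{lem:norris} is a discrete relative of Norris's lemma \cite{Nor}.

\section{Learning with Sparse Hints}\label{sec:sparse}

\begin{theorem}\label{thm:null}
Assume \textup{\textbf{(A1)}} and that the rows of $K$ are linearly independent. Suppose that for each $T\subseteq S$ with $|T|\ge2$, the set $\{\theta\in Z:[\theta]=T\}$ has $(|T|-1)$-dimensional Lebesgue measure zero. Then for every initial state and every $\delta>0$, there is a schedule with $\sum_k\eps_k^2\le\delta$ under which learning is complete w.p.\ 1.
\end{theorem}

The proof rests on three lemmas. For a function $\Phi$ on $\Delta(S)$, let $\osc\Phi=\max\Phi-\min\Phi$. Define
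\[
J_k(\Phi)=\E_k\Phi(\theta^{k+1})-\Phi(\theta^k),\qquad \mu_k=\E_k\|\theta^{k+1}-\theta^k\|_1,
\]
\[
D(\theta,q)=\sum_s\theta(s)\Big\|\phi^s(\cdot|q)-\sum_t\theta(t)\phi^t(\cdot|q)\Big\|_{L^1}.
\]
The function $D$ is continuous, and for any two parameters $s\neq s'$,
\begin{equation}\label{eq:D}
D(\theta,q)\ge\min\{\theta(s),\theta(s')\}\,\|\phi^s(\cdot|q)-\phi^{s'}(\cdot|q)\|_{L^1}.
\end{equation}
The first lemma collects standard martingale facts, which hold for every schedule.

\begin{lemma}\label{lem:mart}
\textup{(i)} For continuous convex $\Phi$, we have $J_k(\Phi)\ge0$ and $\E\sum_kJ_k(\Phi)\le\osc\Phi$.

\textup{(ii)} We have $D(\theta^k,q^k)\le\mu_k$, and $\sum_k\mu_k^2<\infty$ w.p.\ 1.

\textup{(iii)} W.p.\ 1, $\theta^k$ converges to a belief $\tb$ with $\tb(s^*)>0$. Under \textup{\textbf{(A1)}}, $\tb\in Z$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
The beliefs form a bounded martingale, so (i) follows from Jensen's inequality and telescoping.

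The expected $\ell^1$ move of the belief after observing $y^k$ alone is $D(\theta^k,q^k)$. That posterior is a conditional expectation of $\theta^{k+1}$, so $D(\theta^k,q^k)\le\mu_k$. Also $\mu_k^2\le|S|\,J_k(|\cdot|^2)$, which gives (ii).

The limit $\tb$ is the posterior given $\mathcal F_\infty$, so $\Pr(s^*=s,\ \tb(s)=0)=0$. Under \textbf{(A1)}, any limit point $\bar q$ of $(q^k)$ lies in $\Gamma(\tb)$. By (ii), $D(\tb,\bar q)=0$, and hence $\tb\in Z$.
\end{proof}

In particular, learning is complete exactly when $\tb$ is a vertex. Let $v^k=\E[\theta^{k+1}\mid\mathcal F_k,z^k]-\theta^k$ be the move that the hint would cause on its own. Then $\E_kv^k=0$, and by Jensen's inequality
\begin{equation}\label{eq:jensen}
J_k(\Phi)\ge\E_k\Phi(\theta^k+v^k)-\Phi(\theta^k)\quad\text{for convex }\Phi,\qquad \mu_k\ge\E_k\|v^k\|_1 .
\end{equation}
Put
\[
X_s(\theta)=\theta(s)(e_s-\theta),\qquad A(\theta)=\sum_sX_s(\theta)X_s(\theta)^{\top}.
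\]
The vectors $X_s(\theta)$ span the tangent space of the face $\Delta([\theta])$. The second lemma shows that a single label keeps moving the belief in all of these directions.

\begin{lemma}\label{lem:hint}
\textup{(i)} $\|v^k\|_1\le\eps_k$.

\textup{(ii)} If the rows of $K$ are linearly independent, then $\E_k[v^k(v^k)^\top]\succeq\lambda_k\eps_k^2A(\theta^k)$, where $\lambda_k$ is $\mathcal F_k$-measurable and $\inf_k\lambda_k>0$ w.p.\ 1.

\textup{(iii)} If the rows of $K$ are distinct, then w.p.\ 1 there is $\lambda>0$ such that $\E_k\|v^k\|_1\ge\lambda\eps_k\min\{\theta^k(s),\theta^k(s')\}$ for all $k$ and all $s\ne s'$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:hint}]
Let $M_k(j)=\prod_{t<k}(1+b_t\eps_t\mathbf 1\{j_t=j\})$. Given $w$, the logarithms of the factors are independent, with means and variances $O(\eps_t^2)$. Hence $M_k$ converges w.p.\ 1 to a vector with finite positive entries.

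We drop the index $k$. The joint posterior of $(s^*,w)$ is
\[
\nu(s,j)=\theta(s)\nu(j|s),\qquad \nu(j|s)=\frac{K(s,j)M(j)}{(KM)(s)}.
\]
Let $\nu(j)$ be its marginal, and put $c_j(s)=\theta(s)(\nu(j|s)-\nu(j))$. The hint $(j,b)$ has probability $(1+b\eps\nu(j))/(2|W|)$ and gives
\[
v=\frac{b\,\eps\,c_j}{1+b\eps\nu(j)}.
\]
The vector $c_j$ is $\nu(j)(1-\nu(j))$ times a difference of two probability vectors. So $\|c_j\|_1\le1/2$, which proves (i).

The same formula gives $\E_k[vv^\top]\succeq\frac{\eps^2}{|W|}\sum_jc_jc_j^\top$. For $f\in\R^S$,
\[
\langle f,c_j\rangle=M(j)\sum_sK(s,j)\frac{\langle f,X_s(\theta)\rangle}{(KM)(s)} .
\]
Let $\sigma=\min_{|x|=1}|K^\top x|>0$. Then (ii) holds with $\lambda_k=\sigma^2(\min M_k/\max M_k)^2/|W|$.

Finally,
\[
\E_k\|v\|_1=\frac{\eps}{|W|}\sum_j\|c_j\|_1\ge\frac{\eps}{|W|}\min\{\theta(s),\theta(s')\}\,\|\nu(\cdot|s)-\nu(\cdot|s')\|_1 .
\]
Reweighting by a positive vector is injective on probability vectors. So the last norm is positive for each $k$ and has a positive limit, which proves (iii).
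\end{proof}

The third lemma is where the null set hypothesis enters. It provides convex functions that are almost constant and yet uniformly curved on $Z$. Write $\mathcal L\Phi(\theta)=\tr(A(\theta)\nabla^2\Phi(\theta))$.

\begin{lemma}\label{lem:convex}
Under the hypothesis of Theorem \ref{thm:null}, let $C\subseteq Z$ be compact and contain no vertex. For every $\gamma>0$ there is a smooth convex $\Phi$ on $\R^S$ with $\osc\Phi\le\gamma$ on $\Delta(S)$ and $\mathcal L\Phi>1$ on $C$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
We use the following theorem of Brenier and McCann \cite{Bre,McC}. If $U,B\subset\R^d$ are bounded open sets of equal volume, then the gradient of some convex function $\psi$ carries Lebesgue measure on $U$ to Lebesgue measure on $B$. Moreover, the absolutely continuous part of $\nabla^2\psi$ has determinant 1 almost everywhere on $U$.

Let $N\subset\R^d$ be compact and null. Take a bounded open $U\supset N$, and let $B$ be the ball centered at the origin with the same volume. Its radius $\rho$ can be made as small as we like. Replacing $\psi$ by the supremum of its tangent planes at points of $U$, we may assume that $\psi$ is $\rho$-Lipschitz on $\R^d$. The singular part of $\nabla^2\psi$ is positive semidefinite. So, by the arithmetic--geometric mean inequality, $\tr\nabla^2\psi\ge d$ on $U$ in the sense of distributions. Mollifying at a scale smaller than $\dist(N,U^c)$ gives a smooth, convex, $\rho$-Lipschitz function $\psi_\rho$ with $\tr\nabla^2\psi_\rho\ge1$ on $N$.

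Now fix $T\subseteq S$ with $|T|=d+1\ge2$ and an integer $m\geq 1$. The set
\[
Z_{T,m}=\{\theta\in Z:\ [\theta]=T,\ \theta(s)\ge1/m\text{ for }s\in T\}
\]
is compact. Let $P$ be the projection onto $d$ of the coordinates in $T$. Then $N=PZ_{T,m}$ is compact and null, and $PA(\theta)P^\top\succeq\alpha I$ on $Z_{T,m}$ for some $\alpha>0$. The function $\Phi_{T,m}=(2/\alpha)\,\psi_\rho\circ P$ therefore has $\mathcal L\Phi_{T,m}\ge2$ on $Z_{T,m}$. Choose $\rho$ so that its oscillation is at most $\gamma2^{-m-|S|}$.

The open sets $\{\mathcal L\Phi_{T,m}>1\}$ cover $C$. Take a finite subcover and add the corresponding functions. Each has $\mathcal L\Phi_{T,m}\ge0$ everywhere, so the sum has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
We send the hints in batches $\ell=1,2,\dots$, choosing first their strengths and then their times.

\emph{Strengths.} Let $\delta_\ell=\delta2^{-\ell}$ and $C_\ell=\{\theta\in\Delta(S):\max_s\theta(s)\le1-1/\ell\}$. Lemma \ref{lem:convex} gives $\Phi_\ell$ with $\osc\Phi_\ell\le\delta_\ell/\ell$ and $\mathcal L\Phi_\ell>1$ on $Z\cap C_\ell$. By compactness, there is $\rho_\ell>0$ such that $\mathcal L\Phi_\ell>1$ at every point of $C_\ell$ within distance $\rho_\ell$ of $Z$.

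Batch $\ell$ consists of $n_\ell$ hints of strength $(\delta_\ell/n_\ell)^{1/2}$. We take $n_\ell$ so large that this strength is at most $1/2$, and that on $\Delta(S)$ the Hessian $\nabla^2\Phi_\ell$ varies by at most $1/\ell$ in operator norm over distances up to this strength. In all other steps $\eps_k=0$. Thus $\sum_k\eps_k^2=\delta$.

\emph{Times.} Suppose that the first $m-1$ hints have been placed, and that the $m$th belongs to batch $\ell$. Apply Lemma \ref{lem:mart}(iii) to the schedule consisting of those $m-1$ hints only. It gives a later step $k_m$ with
\[
\Pr\big(\dist(\theta^{k_m},Z)>\rho_\ell\big)\le2^{-m}.
\]
Place the $m$th hint in step $k_m$. The bound remains true for the final schedule, because the law of $\theta^{k_m}$ depends only on earlier hints.

\emph{Conclusion.} Fix $\lambda>0$. Let $E_{\ell,\lambda}$ be the event that, in every step $k$ of batch $\ell$,
\[
\lambda_k\ge\lambda,\qquad\theta^k\in C_\ell,\qquad\dist(\theta^k,Z)\le\rho_\ell .
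\]
On this event, \eqref{eq:jensen}, Lemma \ref{lem:hint} and Taylor's formula give $J_k(\Phi_\ell)\ge\frac12\eps_k^2(\lambda-1/\ell)$ in each of these steps. Summing over the batch and using Lemma \ref{lem:mart}(i),
\[
\tfrac12\,\delta_\ell\,(\lambda-1/\ell)\Pr(E_{\ell,\lambda})\le\delta_\ell/\ell .
\]
So $\Pr(E_{\ell,\lambda})\to0$, and the event that $E_{\ell,\lambda}$ occurs for all large $\ell$ has probability zero.

On the other hand, suppose that $\tb$ is not a vertex. By the Borel--Cantelli lemma and Lemma \ref{lem:hint}(ii), outside a null event there is a rational $\lambda>0$ such that $E_{\ell,\lambda}$ occurs for all large $\ell$. Hence $\tb$ is a vertex w.p.\ 1.
\end{proof}

The system does not need an outside source for the label.

\begin{corollary}\label{cor:withhold}
Let the game and the strategy update satisfy the hypotheses of Theorem \ref{thm:null}, and suppose that the densities $\phi^s(\cdot|q^1)$, $s\in S$, are linearly independent. Then the system can make learning complete w.p.\ 1 by publishing only hints about $y^1$, while publishing every later outcome immediately.
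\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:withhold}]
As $B$ ranges over measurable sets, the vectors $(\int_B\phi^s(y|q^1)\,dy)_{s\in S}$ span $\R^S$. Choose $|S|$ sets that give a basis, and let $w$ be the cell containing $y^1$ in the partition that they generate. The rows of $K$ are then linearly independent. Apply Theorem \ref{thm:null} from step 2.
\end{proof}

The independence condition holds, for instance, for distinct Gaussian laws. As in \cite{WAO}, the players act on the broadcast belief alone.

\section{Learning with Explicit Schedules}\label{sec:explicit}

The schedule in Theorem \ref{thm:null} is tailored to the game and the prior. Under more regularity, one schedule serves a whole class of games. Throughout this section, strategies follow \eqref{eq:EQ}.

\subsection{Analytic Games}

We make two assumptions.

\smallskip
\textbf{(A2)} \emph{The map $g$ extends analytically to a neighborhood of $\Delta(S)$. For each $s$ and each measurable $B$, the map $q\mapsto\int_B\phi^s(y|q)\,dy$ extends analytically to a neighborhood of $Q$.}

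\smallskip
\textbf{(A3)} \emph{For some $\eta\in(0,1)$, we have $\prod_{k-k^\eta\le j<k}(1-a_i^j)\le1/k$ for all $i$ and all large $k$.}
\smallskip

Assumption \textbf{(A3)} allows positive constant stepsizes, players who take turns, and stepsizes $k^{-\eta'}$ with $0<\eta'<1$.

\begin{theorem}\label{thm:analytic}
Assume \textup{\textbf{(A2)}--\textbf{(A3)}} and that the rows of $K$ are linearly independent. Take any square-summable schedule with $\eps_k=k^{-1/2+o(1)}$. Then w.p.\ 1, the parameters in $[\tb]$ give the same outcome distribution at $g(\theta)$ for \emph{every} $\theta\in\Delta([\tb])$.

In particular, learning is complete w.p.\ 1 if each pair $s\ne s'$ has different outcome distributions at $g(\theta)$ for some $\theta\in\Delta(\{s,s'\})$.
\end{theorem}

We will show that a function which is small along the belief path has derivatives that are small as well. The starting point is a deterministic inequality.

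\begin{lemma}\label{lem:tanaka}
Let $F$ be $C^2$ on a convex set, with $|\nabla F|\le L$ and $\|\nabla^2F\|\le L$. For $r>0$, the function
\[
\Phi_{F,r}(x)=\sqrt{F(x)^2+r^2}+\tfrac L2|x|^2
\]
is convex. If $x$ and $x+v$ lie in the set, $|F(x)|\le r$ and $L|v|\le r$, then
\[
\Phi_{F,r}(x+v)-\Phi_{F,r}(x)-\langle\nabla\Phi_{F,r}(x),v\rangle\ge\frac{\langle\nabla F(x),v\rangle^2-2L^2|v|^4}{48\,r}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:tanaka}]
Differentiation gives $\nabla^2\Phi_{F,r}\succeq r^2(F^2+r^2)^{-3/2}\,\nabla F\,\nabla F^\top$. At any point $x'$ between $x$ and $x+v$ we have $|F(x')|\le2r$, so the scalar factor is at least $1/(12r)$. Also $\langle\nabla F(x'),v\rangle^2\ge\frac12\langle\nabla F(x),v\rangle^2-L^2|v|^4$. Apply Taylor's formula.
\end{proof}

Let $I_\ell$ be the set of integers in $[2^\ell,2^{\ell+1})$. Call a sequence $(x_k)$ \emph{negligible} if, for some $a>0$, the fraction of $k\in I_\ell$ with $|x_k|>2^{-a\ell}$ tends to zero. Square-summable sequences are negligible, and so are sums of two negligible sequences. Markov's inequality and the Borel--Cantelli lemma give the following criterion for random sequences:
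\begin{equation}\label{eq:crit}
\text{if }\ \E\Big[2^{-\ell}\sum_{k\in I_\ell}|x_k|^2\Big]\ \text{decays exponentially in $\ell$, then $(x_k)$ is negligible w.p.\ 1.}
\end{equation}
We write $X_sF=\langle\nabla F,X_s\rangle$.

\begin{lemma}\label{lem:norris}
Let $F$ be smooth near $\Delta(S)$, and let $K$ and the schedule be as in Theorem \ref{thm:analytic}. W.p.\ 1, if $(F(\theta^k))$ is negligible, then $(X_sF(\theta^k))$ is negligible for every $s$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:norris}]
Fix a rational $a\in(0,1/2)$ and put $r=2^{-a\ell}$. For large $\ell$ we have $L\eps_k\le r$ on $I_\ell$ and $\sum_{k\in I_\ell}\eps_k^4\le r$. The oscillation of $\Phi_{F,r}$ is bounded uniformly in $\ell$. Combining \eqref{eq:jensen} with Lemmas \ref{lem:mart}(i), \ref{lem:hint} and \ref{lem:tanaka},
\[
\E\sum_{k\in I_\ell}\lambda_k\,\eps_k^2\,\mathbf 1\{|F(\theta^k)|\le r\}\sum_s\big(X_sF(\theta^k)\big)^2=O(r).
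\]
On $I_\ell$ we have $\eps_k^2=2^{-\ell+o(\ell)}$. By \eqref{eq:crit} and $\inf_k\lambda_k>0$, the sequence
\[
\mathbf 1\{|F(\theta^k)|\le2^{-a\ell}\}\,X_sF(\theta^k),\qquad k\in I_\ell,
\]
is negligible w.p.\ 1. This holds simultaneously for all rational $a\in(0,1/2)$. If $(F(\theta^k))$ is negligible, then for some such $a$ the indicator equals 1 on all but a vanishing fraction of $I_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
We first show that $(q^k-g(\theta^k))$ is negligible. Let $k\in I_\ell$ with $\ell$ large, and put $m=\lceil2^{\eta(\ell+1)}\rceil$. The strategy $q_i^k$ is a convex combination of $q_i^{k-m}$ and of the points $g_i(\theta^j)$, $k-m<j\le k$. By \textbf{(A3)}, the weight of $q_i^{k-m}$ is at most $1/k$. Since $g$ is Lipschitz, for a constant $C$,
\[
|q^k-g(\theta^k)|\le C/k+C\max_{k-m\le j\le k}|\theta^j-\theta^{k-m}|.
\]
By Doob's inequality, the maximum has second moment at most $4\sum_{j=k-m}^{k-1}\E|\theta^{j+1}-\theta^j|^2$. These bounds sum over $k\in I_\ell$ to at most $4m$. Hence \eqref{eq:crit} applies.

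Now let $T\subseteq S$ violate the conclusion. Then there are $s,s'\in T$ and a set $B$ such that the analytic function
\[
F(\theta)=\int_B\big(\phi^s(y|g(\theta))-\phi^{s'}(y|g(\theta))\big)\,dy
\]
does not vanish identically on $\Delta(T)$. There are finitely many sets $T$, so it suffices to show that $\Pr([\tb]=T)=0$.

On the event $[\tb]=T$, inequality \eqref{eq:D} and Lemma \ref{lem:mart}(ii) show that $\int_B(\phi^s-\phi^{s'})(y|q^k)\,dy$ is square-summable. This integral is Lipschitz in $q^k$, so $(F(\theta^k))$ is negligible. By repeated use of Lemma \ref{lem:norris}, so is $(X_{t_1}\cdots X_{t_n}F(\theta^k))$ for all $t_1,\dots,t_n\in T$. A convergent negligible sequence has limit zero. Therefore
\[
X_{t_1}\cdots X_{t_n}F(\tb)=0\qquad\text{for all }n\ge0\text{ and }t_1,\dots,t_n\in T.
\]
The fields $X_t$ are tangent to $\Delta(T)$ and span its tangent space at $\tb$. By induction on $n$, every derivative of $F|_{\Delta(T)}$ vanishes at $\tb$. Analyticity then gives $F\equiv0$ on $\Delta(T)$, a contradiction.
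\end{proof}

\subsection{Isolated Fixed Beliefs}

When $Z$ is finite, much weaker hints suffice. A binary label is then enough for any number of parameters.

\smallskip
\textbf{(A4)} \emph{All stepsizes equal 1 and $Z$ is finite. There are $p\ge1$ and $c>0$ such that $D(\theta,g(\theta))\ge c|\theta-\theta^\circ|^p$ near each $\theta^\circ\in Z$ that is not a vertex.}

\begin{theorem}\label{thm:sharp}
Let the schedule be nonincreasing and square-summable, and let the rows of $K$ be distinct.

\textup{(i)} Under \textup{\textbf{(A4)}}, learning is complete w.p.\ 1 if $\sum_k\eps_k^{2-1/p}=\infty$.

\textup{(ii)} For each $p\ge1$, there is a game satisfying \textup{\textbf{(A4)}} in which, from every prior, learning is incomplete with positive probability whenever $\sum_k\eps_k^{2-1/p}<\infty$.
\end{theorem}

In the nondegenerate case $p=1$, the threshold is $\sum_k\eps_k=\infty$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
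(i) Fix $\theta^\circ\in Z$, not a vertex. It suffices to show that $\Pr(\tb=\theta^\circ)=0$. Put
\[
r_k=\eps_k^{1/p},\qquad N_r(\theta)=\sqrt{|\theta-\theta^\circ|^2+r^2},\qquad\Phi_r=N_r-\sqrt{rN_r}.
\]
Fix $k$, and write $r=r_k$ and $N=N_r(\theta^k)$. Consider the random vector $R=(\theta^{k+1}-\theta^\circ,r)/N$. Its conditional mean $u=\E_kR$ is a unit vector. Let
\[
Y=|R|,\qquad \gamma_1=\E_kY-1\ge0,\qquad\gamma_2=\E_k(\sqrt Y-1)^2 .
\]
Then $\E_k\sqrt Y-1=(\gamma_1-\gamma_2)/2$. Since $N\ge r$,
\[
J_k(\Phi_r)=N\gamma_1-\tfrac12\sqrt{rN}\,(\gamma_1-\gamma_2)\ge\tfrac12\sqrt{rN}\,(\gamma_1+\gamma_2).
\]
Moreover,
\[
|R-u|^2=(Y-1)^2+2(Y-\langle u,R\rangle)\le2(Y+1)\big[(\sqrt Y-1)^2+Y-\langle u,R\rangle\big].
\]
By the Cauchy--Schwarz inequality, $(\E_k|R-u|)^2\le2(2+\gamma_1)(\gamma_1+\gamma_2)$. Also $\E_k|R-u|\ge\mu_k/(N\sqrt{|S|})$. Hence
\begin{equation}\label{eq:gap}
J_k(\Phi_r)\ge\tfrac12\sqrt{rN}\,\min\Big\{1,\frac{\mu_k^2}{6|S|N^2}\Big\}.
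\end{equation}

For $r\le1$, the function $\Phi_r(\theta)$ is bounded and Lipschitz in $\sqrt r$, uniformly in $\theta$. Since $(r_k)$ is monotone, $\sum_k\|\Phi_{r_k}-\Phi_{r_{k+1}}\|_\infty<\infty$. Telescoping then gives $\E\sum_kJ_k(\Phi_{r_k})<\infty$.

On the event $\tb=\theta^\circ$, Lemma \ref{lem:mart}(ii), \textbf{(A4)} and Lemma \ref{lem:hint}(iii) give, for large $k$,
\[
\mu_k\ge c_1\max\{|\theta^k-\theta^\circ|^p,\ r_k^p\}\ge c_2N^p ,
\]
with positive random constants. Since $N$ is bounded, \eqref{eq:gap} yields
\[
J_k(\Phi_{r_k})\ge c_3\,r_k^{1/2}N^{2p-3/2}\ge c_3\,r_k^{2p-1}=c_3\,\eps_k^{2-1/p}.
\]
The sum of these terms diverges, so the event has probability zero.

(ii) One player suffices. Let $S=\{-1,1\}$ and $Q=[-1,1]$, and let the payoff $y\in\{0,1\}$ have mean
\[
\frac12+\frac18\Big(sq-\frac{p}{p+1}|q|^{1+1/p}\Big).
\]
Identify a belief with the mean $x$ of $s$. The optimal strategy is $g(x)=\operatorname{sign}(x)|x|^p$. Each outcome has a probability $\pi\ge1/4$, and moves $x$ by $(1-x^2)|x|^p/(8\pi)\le|x|^p/2$. Thus $D=(1-x^2)|x|^p/4$, $Z=\{-1,0,1\}$, and \textbf{(A4)} holds. The bound in Lemma \ref{lem:hint}(i) also applies after conditioning on $y^k$, so for $k\ge2$,
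\[
|x^{k+1}-x^k|\le|x^k|^p/2+\eps_k .
\]

Let $\Psi_r(x)=1-|x|$ for $|x|\ge r$, and $\Psi_r(x)=1-(x^2+r^2)/(2r)$ otherwise. This function is nonincreasing in $r$. Take $r=r_k=\eps_k^{1/p}\ge\eps_k$, with $k$ so large that $r\le1/8$.

If $|x^k|\ge4r$, then $x^{k+1}$ stays in the same affine piece of $\Psi_r$, so $J_k(\Psi_r)=0$. If $|x^k|<4r$, then the move is $O(r^p)$ and $\Psi_r'$ is $(1/r)$-Lipschitz. In that case $J_k(\Psi_r)\ge-Cr^{2p-1}$ for a constant $C$, while $\Psi_r(x^k)\ge1/2$. Hence
\[
\E\Psi_{r_{k+1}}(x^{k+1})\ge\big(1-2C\eps_k^{2-1/p}\big)\,\E\Psi_{r_k}(x^k).
\]
We have $|x^k|<1$ in every step, and the product of the factors from a large index on is positive. Therefore $1-\E|\lim_kx^k|>0$.
\end{proof}

\begin{example}[Cournot competition with one withheld digit]\label{ex:cournot}
Consider the duopoly of \cite[Example 1]{WAO}, with unit stepsizes and $q^1=(1/4,1/4)$. The mean price is $2-(q_1+q_2)$ under the true parameter $s_1$, and $4-3(q_1+q_2)$ under $s_2$. The noise is Gaussian with variance $1/2$. If $\theta$ is the probability of $s_2$, equilibrium total output is $(4+4\theta)/(3+6\theta)$, and the two mean prices differ by
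\[
d=\frac{4\theta-2}{3+6\theta}.
\]
So $Z=\{0,1/2,1\}$, and \textbf{(A4)} holds with $p=1$.

\emph{Full disclosure fails with positive probability.} This was seen by simulation in \cite{WAO}; the following proof is in the style of \cite{SS}. From step 2, the log-odds $x$ of $s_2$ move to $x'=x+\sqrt2\,d\,\xi-d^2$, where $\xi$ is standard normal and $d=x/6+O(x^2)$. For all real $t$,
\[
|1+t|^{1/2}\le1+t/2-t^2/8+t^3/16+t^4/2 .
\]
This follows from Taylor's formula for $t\ge-1$, and for $t<-1$ the number $|t|/2$ lies between the two sides. Hence, as $x\to0$,
\[
\E|x'/x|^{1/2}\to\E|1+\xi/\sqrt{18}|^{1/2}\le1-\tfrac1{144}+\tfrac1{216}<1 .
\]
So $|x|^{1/2}$ is a supermartingale until $x$ leaves some interval $(-x_0,x_0)$. The first price puts $x$ in this interval with positive probability. By the maximal inequality, $x$ then stays there forever with positive probability, and in that case $\tb=1/2$.

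\emph{Withholding one digit succeeds.} Let $w$ be the hundredth binary digit of the first price $y^1$. Publish all its other digits, that is, $y^\circ=y^1-2^{-100}w$, and publish all later prices in full. Given $y^\circ$ and $s$, the odds of $w=1$ are $\phi^s(y^\circ+2^{-100}|q^1)/\phi^s(y^\circ|q^1)$. These odds differ between $s_1$ and $s_2$, because the mean prices at $q^1$ differ. Conditional on $y^\circ$, Theorem \ref{thm:sharp}(i) therefore applies from step 2. With $\eps_k=c/k$, for any $c\in(0,1/2]$, the firms learn the true demand curve w.p.\ 1.
\end{example}

\section{Information Needed for Complete Learning}\label{sec:price}

We now let $Z$ have positive measure. Suppose that $|S|=2$, identify beliefs with points of $[0,1]$, and let $q^k=g(\theta^k)$ for all $k$, with $g$ continuous.

A \emph{disclosure policy} publishes, after each outcome, a signal whose law given $s^*$ may depend on the public history in any way. Its \emph{cost} is the sum over $k$ of the mutual information between $s^*$ and the $k$th signal, given everything published before that signal. Equivalently, the cost is the expected total drop in the entropy of the belief caused by signals. A hint schedule is a policy of cost at most $\sum_k\eps_k^2$. Lemma \ref{lem:mart} holds for every policy, with the same proof.

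We say that outcomes \emph{do not cross $Z$} if, whenever $\theta^k$ lies in a component interval of $[0,1]\setminus Z$, the posterior after $y^k$ lies in the closure of that interval.

\begin{theorem}\label{thm:price}
The infimum of the costs of policies that make learning complete w.p.\ 1 is at most
\[
\int_Z\min\Big\{\frac{\theta^1}{x},\frac{1-\theta^1}{1-x}\Big\}\,dx .
\]
Equality holds if outcomes do not cross $Z$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:price}]
For a Borel set $B\subseteq[0,1]$, let $h_B(\theta)=\int_B\min\{\theta/x,(1-\theta)/(1-x)\}\,dx$. This function is continuous, nonnegative and concave. It vanishes at $0$ and $1$, and it is affine on any interval whose interior misses $B$. Direct integration shows that $h_B+h_{B^c}$ is the entropy.

For the upper bound, let $Z^\rho$ be the closed $\rho$-neighborhood of $Z$ in $[0,1]$. Take $w=s^*$, and send a hint of strength $\rho$ whenever the posterior after the outcome lies in $Z^\rho$. Since $\tb\in Z$, hints are eventually sent in every step. Their expected move is a constant multiple of $\rho\,\theta(1-\theta)$ and must tend to zero, so $\tb$ is a vertex.

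The possible values of the belief after a hint lie in an interval contained in $Z^{2\rho}$. On this interval, the entropy and $h_{Z^{2\rho}}$ differ by an affine function. The cost is therefore the expected drop in $h_{Z^{2\rho}}$ caused by hints, which is at most $h_{Z^{2\rho}}(\theta^1)$. As $\rho\to0$, this tends to $h_Z(\theta^1)$, because $Z$ is closed.

For the lower bound, suppose that outcomes do not cross $Z$. An outcome does not move a belief in $Z$, and otherwise moves it within an interval on which $h_Z$ is affine. So outcomes leave the expectation of $h_Z$ unchanged. Complete learning takes this expectation from $h_Z(\theta^1)$ to zero, and the whole drop must come from signals. Since $h_{Z^c}$ is concave, the signals lower the expected entropy by at least as much.
\end{proof}

\begin{example}[Forecasting contest]
Every closed set $Z\subseteq[0,1]$ containing $0$ and $1$ arises in a game whose outcomes do not cross it. Let $S=\{0,1\}$, and let two players choose $q_i\in[0,1]$. They receive independent payoffs in $\{0,1\}$ with means
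\[
\frac12+\frac14\Big[(q_{-i}-s)^2-(q_i-s)^2+s\dist(q_{-i},Z)\Big].
\]
If $\theta$ is the probability of $s=1$, then $q_i=\theta$ is a dominant strategy. The equilibrium means are $1/2+sd/4$, where $d=\dist(\theta,Z)$, so the fixed beliefs are exactly the points of $Z$. An outcome changes the log-odds by at most $2d$, and hence the belief by at most $d/2$.

Thus the conclusion of Theorem \ref{thm:null} fails in this game whenever $Z$ has positive measure, even if $Z$ is nowhere dense.
\end{example}

\section{Learning with MAP Estimates}\label{sec:map}

Finally, we take a continuous parameter and let strategies depend on the maximum a posteriori (MAP) estimate, as in \cite[Sec.\ 6]{WAO}. Let $s^*=(\alpha,\beta)$ have a nondegenerate Gaussian prior. The outcome and the hint in step $k$ are
\[
y^k=\alpha+\beta x^k+\xi^k,\qquad z^k=\eps_k\beta+\zeta^k,
\]
with independent standard normal noise terms. The posterior is Gaussian, with mean $m^k$ (the MAP estimate) and covariance $V^k$. The scalar $x^k=g(m^k)$ is an aggregate strategy, where $g:\R^2\to\R$ is a Borel function.

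Call $m\in\R^2$ \emph{transversal} if $g$ is $C^2$ near $m$ and
\[
\partial_\beta g(m)\ne g(m)\,\partial_\alpha g(m).
\]
This condition comes from \cite{KKY}. Their Theorem 5 implies that, for bounded $g$ and without hints, the slope estimate converges to a wrong value w.p.\ 1 at almost every transversal true parameter.

\begin{theorem}\label{thm:map}
Take any square-summable schedule with $\eps_k=k^{-1/2+o(1)}$. For almost every true parameter, w.p.\ 1, $m^k$ converges to a limit $\bar m$, and if $\bar m$ is transversal then $V^k\to0$ and $\bar m=s^*$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:map}]
We work under the prior; the stated form then follows from Fubini's theorem. The means form an $L^2$-bounded martingale, and we define $J_k$ with $m^k$ in place of $\theta^k$. With $e=(0,1)^\top$,
\begin{equation}\label{eq:prec}
(V^{k+1})^{-1}=(V^k)^{-1}+(1,x^k)^\top(1,x^k)+\eps_k^2ee^\top .
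\end{equation}
So $V^k$ decreases to a limit $\bar V$, which is the covariance of $s^*$ given $\mathcal F_\infty$. In particular, $\bar m=s^*$ w.p.\ 1 on the event $\bar V=0$.

Suppose that $\bar V\ne0$, and let $u=\bar Vf\ne0$. Since $\bar V\preceq V^k$, we have $u^\top(V^k)^{-1}u\le f^\top\bar Vf$ for all $k$. By \eqref{eq:prec}, $\sum_k(u_1+u_2x^k)^2<\infty$. It follows that there are $\bar x$ and $\omega>0$ with
\begin{equation}\label{eq:limit}
\sum_k(x^k-\bar x)^2<\infty,\qquad\bar Ve=\omega\,(-\bar x,1)^\top .
\end{equation}

The transversal points are covered by countably many open balls, on each of which $g$ agrees with a compactly supported $C^2$ function. Fix such a ball and such a function $F$. Let $E$ be the event that $\bar V\ne0$ and $\bar m$ is a transversal point of this ball. It suffices to show that $\Pr(E)=0$. On $E$ we have $x^k=F(m^k)$ for large $k$ and $\bar x=g(\bar m)$. By \eqref{eq:limit} and transversality,
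\begin{equation}\label{eq:trans}
\lim_k\,\langle\nabla F(m^k),V^ke\rangle\ne0 .
\end{equation}

The level $\bar x$ is not known at any finite time, so we use past levels in its place. Put $r=2^{-\ell/3}$. For $j\in I_{\ell-1}$, let $\Phi^j=\Phi_{F-F(m^j),\,r}$ be the convex function of Lemma \ref{lem:tanaka}; it is $\mathcal F_j$-measurable. Define
\[
Y_\ell=2^{-(\ell-1)}\sum_{j\in I_{\ell-1}}\ \sum_{k\in I_\ell}J_k(\Phi^j)\ge0 .
\]
Since $F$ is bounded and $(m^k)$ is bounded in $L^2$, telescoping gives $\sup_\ell\E Y_\ell<\infty$. By Fatou's lemma, $\liminf_\ell Y_\ell<\infty$ w.p.\ 1.

On its own, the hint moves the mean by
\[
v^k=\eps_k\,(1+\eps_k^2e^\top V^ke)^{-1/2}\,\zeta\,V^ke,
\]
where $\zeta$ is standard normal given $\mathcal F_k$. On $E$, \eqref{eq:limit} shows that $|x^k-\bar x|>r/2$ for only $O(2^{2\ell/3})$ indices $k$. So $|F(m^k)-F(m^j)|\le r$ for all but a vanishing fraction of the pairs $(j,k)\in I_{\ell-1}\times I_\ell$.

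For these pairs and large $\ell$, apply the inequality of Lemma \ref{lem:tanaka} when $1\le|\zeta|\le2$. For other values of $\zeta$, its left side is nonnegative by convexity. Together with \eqref{eq:jensen} and \eqref{eq:trans}, this gives $J_k(\Phi^j)\ge c\,\eps_k^2/r$ for a positive random constant $c$. Hence $Y_\ell\ge2^{\ell/3-o(\ell)}\to\infty$ on $E$, and $\Pr(E)=0$.
\end{proof}

\begin{example}[Advertising and Cournot competition]
In the advertising example of \cite{KKY}, $g(\alpha,\beta)$ is the projection of $\beta$ onto an action interval. Every point with $\beta$ in the interior of the interval is transversal. Without hints, learning fails w.p.\ 1 at almost every such parameter. With hints, almost every run whose limiting action is interior learns the parameter. If the action is unconstrained, learning with hints is complete w.p.\ 1.

In a Cournot duopoly with mean price $\alpha+\beta x$ and zero costs, total output at an interior equilibrium is $g=-2\alpha/(3\beta)$. Here $\partial_\beta g-g\,\partial_\alpha g=-g/(3\beta)\ne0$. So with hints, w.p.\ 1, a limiting estimate with an interior equilibrium is the true parameter.
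\end{example}

\section{Concluding Remarks}

The measure of the set of fixed beliefs separates two kinds of incomplete learning. A null set can attract the dynamics with positive probability, but an information system can eliminate it with an arbitrarily small amount of slowly released information. A set of positive measure can require a positive amount.

Our results are asymptotic. They do not bound the time needed to learn, which will be very long for hints as weak as those in Example \ref{ex:cournot}. The trade-off between this time and the information budget is open. We also do not know an analogue of the formula in Theorem \ref{thm:price} for three or more parameters, or for outcomes that can cross $Z$.

\end{document}
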